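# Identification of an Exponential Family from Its Parametric Complexity at Four Parameter Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a one-parameter exponential family, the parametric complexity in the normalized maximum likelihood code length is the integral of a function $g_N(\mu)$ of the sample size $N$ and the mean $\mu$. This paper asks at how many values of $\mu$ the dependence on $N$ must be known in order to identify the family. For regular continuous families, we prove that a set of four or more values identifies every family if and only if it is not contained in an arithmetic progression. Any four values suffice unless the log-partition function is asymptotically quadratic, and three suffice under an explicit irrationality condition. We also prove that a family with all exponential moments is normal if Rissanen's asymptotic formula has no correction terms at a single value. The proofs rest on reading the Fourier formula for $g_N(\mu)$ as an X-ray of the log-partition function.

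## I. Introduction

### A. Background and Our Contribution

The normalized maximum likelihood (NML) code minimizes the worst-case regret with respect to a model [1]. Its length is the negative maximum log likelihood plus the logarithm of a normalizing constant, the parametric complexity (PC). Since the PC of a continuous model often diverges, one inserts a weight $w$, called luckiness. For an exponential family with expectation parameter $\mu$, Suzuki and Yamanishi [2] wrote the weighted PC as

$$
\int f\big(x^N;\hat\mu(x^N)\big)\,w\big(\hat\mu(x^N)\big)\,dx^N=\int w(\mu)\,g_N(\mu)\,d\mu, \tag{1}
$$

where $g_N$ is a Fourier integral built from the partition function. Thus $g_N(\mu)$ is the PC for a luckiness concentrated at $\mu$. With one parameter, the local form of Rissanen's formula [3] is $g_N(\mu)\sim\sqrt{N/(2\pi v(\mu))}$, where $v$ is the variance function.

The families tabulated in [2] depend on $N$ in characteristic ways. The factor is $\sqrt N$ for the normal family with known variance, and $(mN)^{mN}e^{-mN}/\Gamma(mN)$ for the gamma family with known shape $m$. This suggests an inverse question: *at how many values of $\mu$, and at which ones, does the sequence $(g_N(\mu))_N$ identify the family?*

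We show that this sequence encodes the lengths of all chords of slope $\mu$ of the graph of the log-partition function. We then answer the question by studying how two such graphs can cross.

### B. Significance of This Paper

*1) Identification from Finitely Many Values:* Suppose that two different regular families have the same asymptotic expansion of $g_N(\mu)$ at four or more values of $\mu$. Theorem 2 shows that these values lie in an arithmetic progression and that the log-partition functions are asymptotically quadratic. Conversely, on every arithmetic progression, two different families have exactly the same $g_N$ for every $N$. Each family tabulated in [2] is identified by any two values, and none is identified by one.

*2) Exactness of Rissanen's Formula at One Value:* Suppose that a family has all exponential moments. If the correction terms to Rissanen's formula vanish at one value of $\mu$, the family is normal (Theorem 3). Explicit examples show that the moment condition is needed.

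### C. Related Work

*1) Identification from Finitely Many Values:* The variance function on an interval determines a natural exponential family [4], [5]. Hence the leading term of $g_N$ identifies the family when it is known on a set with an interior accumulation point. Higher-order terms of the PC were derived by Dowty [6]. To our knowledge, no finite identifying set was known.

The closest inverse result is due to Larsen [7]. He showed that a generic finitely supported centered random walk on $\mathbb Z$ is determined, up to equivalence, by its return probabilities; see also [8]. He recovers a chord function by Laplace's method, and our Theorem 1 is the continuous version of that step. Kwaśnicki [9] determined an arbitrary random walk that can step upward from its distributions on a whole half-line. We use only finitely many density values for each $N$, and we assume neither finite support nor genericity.

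Gardner and McMullen [10] characterized the finite sets of directions whose X-rays determine planar convex bodies. We borrow their idea that chords permute the components of the symmetric difference of two bodies and preserve their areas. Their theorem does not apply here, because our sets are unbounded and each X-ray is known only up to its own translation. The resulting criterion is also different.

*2) Exactness of Rissanen's Formula at One Value:* Exactness at *all* values of $\mu$ is exactness of the saddlepoint approximation. Up to renormalization, this characterizes the normal, gamma and inverse Gaussian families [11], [12]. Exactness to all orders at *one* value says, in the language of mechanics, that the cumulant function is an isochronous potential. Rational isochronous potentials were classified in [13]. Theorem 3 treats logarithms of entire moment generating functions.

## II. Local Parametric Complexity

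After passing to the sufficient statistic, a continuous one-parameter exponential family $F$ has densities

$$
f(x;\eta)=\frac{h(x)e^{\eta x}}{Z(\eta)},\qquad Z(\eta)=\int_{\mathbb R}h(x)e^{\eta x}\,dx,
$$

where $\eta\in H=\{\eta\in\mathbb R: Z(\eta)<\infty\}$. We regard $F$ as a set of distributions, so replacing $h$ by $e^{c_1x+c_0}h$ does not change it. Put $\psi=\log Z$. Except in Section V-B3, every family satisfies the following assumption.

**Assumption 1.**
1. The family is regular; that is, $H$ is nonempty and open.
2. The characteristic function of each member lies in $L^p(\mathbb R)$ for some finite $p$.

We use the following standard facts [14]. The function $\psi$ is real analytic on $H$, satisfies $\psi''>0$, and tends to $+\infty$ at each finite endpoint of $H$. The mean space $I=\psi'(H)=(a,b)$ is the interior of the convex hull of the support.

For $\mu\in I$, define $\eta_\mu$ by $\psi'(\eta_\mu)=\mu$, and put $v(\mu)=\psi''(\eta_\mu)$. After rescaling the frequency, the function in (1) is

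$$
g_N(\mu)=\frac N{2\pi}\int_{\mathbb R}\phi_\mu(\omega)^N d\omega,\qquad
\phi_\mu(\omega)=e^{-i\omega\mu}\frac{Z(\eta_\mu+i\omega)}{Z(\eta_\mu)}. \tag{2}
$$

We take (2) as the definition of $g_N$. For large $N$, it is the density of the sample mean at its own expectation $\mu$. Objects belonging to a second family $\tilde F$ carry a tilde.

**Definition 1.** The families $F$ and $\tilde F$ *agree* at $\mu\in I\cap\tilde I$ if $g_N(\mu)-\tilde g_N(\mu)=O(N^{-k})$ for every $k$. We write $E$ for the set of points at which they agree. A set $M\subset I$ *determines* $F$ if no other family agrees with $F$ at every point of $M$.

**Remark 1.** The question is specific to one parameter. In higher dimensions, normal location families whose covariance matrices have equal determinants have the same $g_N$ everywhere.

## III. Chord Form of Parametric Complexity

For $\mu\in I$, put $s_\mu(\eta)=\psi(\eta)-\mu\eta$. This function is strictly convex, has its minimum at $\eta_\mu$, and tends to $+\infty$ at both ends of $H$. Define

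$$
\ell_\mu(t)=\big|\{\eta: s_\mu(\eta)\le \min s_\mu+t\}\big|,\qquad t>0,
$$

where $|\cdot|$ denotes length. This is the horizontal length of the chord of the graph of $\psi$ that has slope $\mu$ and lies at height $t$ above the parallel tangent.

**Theorem 1.** Two families agree at $\mu$ if and only if $\ell_\mu=\tilde\ell_\mu$. This holds, in particular, if $g_N(\mu)=\tilde g_N(\mu)$ for infinitely many $N$.

*Proof.* Let $D(z)=s_\mu(\eta_\mu+z)-s_\mu(\eta_\mu)=v(\mu)z^2/2+\cdots$. There is a unique analytic germ $\zeta(u)=\sum_{k\ge1}\zeta_ku^k$ with $\zeta_1=v(\mu)^{-1/2}$ and $D(\zeta(u))=u^2/2$. Its coefficients are real.

Fix a small $\varepsilon>0$. Since the distribution has a density, $\sup_{|\omega|\ge\varepsilon}|\phi_\mu(\omega)|<1$. By Assumption 1, the range $|\omega|\ge\varepsilon$ therefore contributes an exponentially small amount to (2).

On the remaining range, $\phi_\mu(\omega)=e^{D(i\omega)}$, and we substitute $i\omega=\zeta(u)$. The new path ends at $\pm i\varepsilon\sqrt{v(\mu)}+O(\varepsilon^2)$. By Cauchy's theorem, it can be replaced by a segment of the imaginary axis with an exponentially small error. Watson's lemma, applied to $\frac N{2\pi}\int e^{-Ny^2/2}\zeta'(iy)\,dy$, gives the asymptotic expansion

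$$
g_N(\mu)\sim\sqrt{\frac N{2\pi}}\sum_{k\ge0}(-1)^k(2k+1)!!\,\zeta_{2k+1}N^{-k}. \tag{3}
$$

On the other hand, for small $t$,

$$
\ell_\mu(t)=\zeta(\sqrt{2t})-\zeta(-\sqrt{2t})=2\sum_{k\ge0}\zeta_{2k+1}(2t)^{k+1/2}. \tag{4}
$$

By the implicit function theorem, $\ell_\mu$ is real analytic on $(0,\infty)$. Hence both agreement at $\mu$ and the identity $\ell_\mu=\tilde\ell_\mu$ are equivalent to equality of all the coefficients $\zeta_{2k+1}$. If one of these coefficients differs, (3) gives $g_N(\mu)\ne\tilde g_N(\mu)$ for all large $N$. ∎

## IV. Identification from Finitely Many Values

### A. Main Theorem

An arithmetic progression means a set $\mu_0+\delta\mathbb Z$ with $\delta>0$. Define an increasing coordinate $\lambda$ on $I=(a,b)$ as follows. If $I=\mathbb R$, let $\lambda(\mu)=\mu$. Otherwise, let

$$
\lambda(\mu)=\log(\mu-a)-\log(b-\mu),
$$

omitting a term whose endpoint is infinite.

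**Theorem 2.**
1. If $F\ne\tilde F$, then $\lambda(E)$ is contained in an arithmetic progression.
2. If $F\ne\tilde F$ and $E$ has at least four points, then $H=I=\mathbb R$, and $\psi(\eta)/\eta^2$ has a finite positive limit as $|\eta|\to\infty$. In particular, $E$ itself is contained in an arithmetic progression.
3. For every arithmetic progression, there are two different families with mean space $\mathbb R$ such that $g_N=\tilde g_N$ on the progression for every $N\ge1$.

The following statements are immediate consequences.

**Corollary 1.**
1. A set $M$ with at least four points determines every family whose mean space contains $M$ if and only if $M$ is not contained in an arithmetic progression. For families with mean space $\mathbb R$, the same criterion holds for sets of any size.
2. Any four points of $I$ determine $F$ unless $\psi(\eta)/\eta^2$ has a finite positive limit as $|\eta|\to\infty$. In particular, they do so whenever the sufficient statistic is bounded on one side.
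3. Three points $\alpha<\gamma<\beta$ of $I$ determine $F$ if $\dfrac{\lambda(\gamma)-\lambda(\alpha)}{\lambda(\beta)-\lambda(\alpha)}$ is irrational.

**Remark 2.** For example, $\{0,1,\sqrt2\}$ determines every family with mean space $\mathbb R$, whereas the set of all integers does not.

### B. Crossings of Two Log-Partition Functions

Let $\sigma_\mu$ be the decreasing involution of $H$ with $s_\mu\circ\sigma_\mu=s_\mu$. It exchanges the two ends of each chord of slope $\mu$.

**Lemma 1.** Suppose that $F\neq\tilde F$ and that $E$ has at least two points. The function $\tilde h$ generating $\tilde F$ can be chosen so that the following hold.
1. We have $H=\tilde H$, and this interval is unbounded. The solutions of $\psi=\tilde\psi$ in $H$ form an increasing sequence $(\xi_k)_{k\in\mathbb Z}$ tending to the two ends of $H$.
2. There is a strictly increasing map $n:E\to\mathbb Z$ such that
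$$
\sigma_\mu(\xi_k)=\tilde\sigma_\mu(\xi_k)=\xi_{2n(\mu)-k}\qquad(\mu\in E,\ k\ne n(\mu)). \tag{5}
$$
3. The areas $A_k=\int_{\xi_k}^{\xi_{k+1}}(\tilde\psi-\psi)\,d\eta$ are nonzero and periodic in $k$.

*Proof.* For $\mu\in E$, put $d(\mu)=\min\tilde s_\mu-\min s_\mu$, and call $\mu$ *aligned* if $d(\mu)=0$. By Theorem 1, the intervals $\{\tilde s_\mu\le c\}$ and $\{s_\mu\le c-d(\mu)\}$ have equal lengths for all $c$. Integrating in $c$ gives

$$
\tilde W_\mu(c)=W_\mu(c-d(\mu)),\qquad\text{where } W_\mu(c)=\int(c-s_\mu)_+\,d\eta. \tag{6}
$$

Replacing $\tilde h$ by $e^{c_1x+c_0}\tilde h$ adds $c_1\mu+c_0$ to $d(\mu)$. Given any $\alpha<\beta$ in $E$, we may therefore assume that both are aligned.

*Step 1: The crossing points.* The two graphs have common tangents of slopes $\alpha$ and $\beta$. These tangents meet at an abscissa $\eta^\circ$ with

$$
\max(\eta_\alpha,\tilde\eta_\alpha)<\eta^\circ<\min(\eta_\beta,\tilde\eta_\beta).
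$$

In particular, $H$ and $\tilde H$ overlap. Let $X=\{\eta\in H\cap\tilde H:\psi(\eta)=\tilde\psi(\eta)\}$.

Let $\mu$ be aligned, and consider the closed interval with ends $\eta_\mu$ and $\tilde\eta_\mu$. On it, one of $s_\mu,\tilde s_\mu$ increases from their common minimum and the other decreases to it. Both are continuous with values in $(-\infty,\infty]$ and strictly monotone where finite, and they are never both infinite there. Thus the interval contains exactly one point $\xi^\mu$ of $X$. We have $\xi^\alpha<\eta^\circ<\xi^\beta$.

A point of $X$ to the right of $\xi^\mu$ lies to the right of both minimizers. It is therefore the right end of both $\{s_\mu\le c\}$ and $\{\tilde s_\mu\le c\}$ for some $c$. These intervals have equal lengths, so their left ends coincide and belong to $X$. The same argument applies to the left of $\xi^\mu$. Hence the map that fixes $\xi^\mu$ and equals $\sigma_\mu=\tilde\sigma_\mu$ elsewhere on $X$ is an order-reversing bijection of $X$.

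The set $X$ has no accumulation point in $H\cap\tilde H$. Otherwise, analyticity and uniqueness of Laplace transforms would give $F=\tilde F$. So $X$ is ordered like an interval of $\mathbb Z$. Only $\mathbb Z$ itself admits two different order-reversing bijections, and $\alpha,\beta$ provide two. We may thus write $X=\{\xi_k\}_{k\in\mathbb Z}$ and $\xi^\mu=\xi_{n(\mu)}$. This proves (5) for aligned $\mu$, and $q:=n(\beta)-n(\alpha)$ is positive.

The points $\xi_k$ tend to the ends of $H\cap\tilde H$. At a finite end, $\psi(\xi_k)=\tilde\psi(\xi_k)\to\infty$, so it is an end of both $H$ and $\tilde H$. Hence $H=\tilde H$.

*Step 2: The areas.* For aligned $\mu$ and $k>n(\mu)$, apply (6) with $c=s_\mu(\xi_k)$. We obtain

$$
\int_{\xi_{2n(\mu)-k}}^{\xi_k}(\tilde\psi-\psi)\,d\eta=0. \tag{7}
$$

The sequence $\int_{\xi_0}^{\xi_k}(\tilde\psi-\psi)\,d\eta$ is therefore symmetric about both $n(\alpha)$ and $n(\beta)$. It has period $2q$, and so has $(A_k)$. Each $A_k$ is nonzero because its integrand has constant sign.

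*Step 3: Unboundedness.* For $k>n(\alpha)$, both $s_\alpha$ and $\tilde s_\alpha$ increase on $[\xi_k,\xi_{k+1}]$ and have the same end values. Thus

$$
|A_k|\le(\xi_{k+1}-\xi_k)\big(s_\alpha(\xi_{k+1})-s_\alpha(\xi_k)\big). \tag{8}
$$

For $\mu\in I$ and $\eta\in H$, put $y=\sigma_\alpha\eta$ and $\eta'=\sigma_\mu y$. Since $s_\alpha(\eta)=s_\alpha(y)$ and $s_\mu(y)=s_\mu(\eta')$,

$$
s_\alpha(\eta')-s_\alpha(\eta)=(\mu-\alpha)(\eta'-y). \tag{9}
$$

If $H$ were bounded, (9) with $\mu=\beta$ would give $s_\alpha(\xi_{k+2q})-s_\alpha(\xi_k)\le(\beta-\alpha)|H|$. Then (8) would give $A_k\to0$, contrary to Step 2.

*Step 4: Simultaneous alignment.* Let $\gamma\in E$ with $\alpha<\gamma<\beta$. Take $k>n(\beta)$ and $c=s_\gamma(\xi_k)$. Both $\{s_\gamma\le c\}$ and $\{\tilde s_\gamma\le c\}$ have right end $\xi_k$. By monotonicity of chord slopes, their left ends lie between $\xi_{2n(\alpha)-k}$ and $\xi_{2n(\beta)-k}$. By (7), the interval $[\xi_{2n(\beta)-k},\xi_k]$ contributes nothing to $W_\gamma(c)-\tilde W_\gamma(c)$. Therefore

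$$
|W_\gamma(c)-\tilde W_\gamma(c)|\le\sum_{j=0}^{2q-1}|A_j|.
$$

By (6), the left side is at least $|d(\gamma)|\cdot|\{s_\gamma\le c-|d(\gamma)|\}|$. This length tends to $|H|=\infty$ as $k\to\infty$, so $d(\gamma)=0$.

It follows that $d$ is affine on every triple in $E$, and hence on $E$. One choice of $\tilde h$ therefore aligns all of $E$. Step 1, applied to each pair of points, shows that $n$ is strictly increasing. ∎

**Lemma 2.** In the setting of Lemma 1, there are $\lambda_0\in\mathbb R$ and $\kappa>0$ such that $\lambda(\mu)=\lambda_0+\kappa\, n(\mu)$ for all $\mu\in E$.

*Proof.* For $\alpha<\mu$ in $E$, put $T_\mu=\sigma_\mu\circ\sigma_\alpha$. Let $\eta\uparrow\sup H$, and write

$$
y=\sigma_\alpha\eta,\qquad \eta'=T_\mu\eta>\eta,\qquad c=s_\alpha(\eta),\qquad c'=s_\alpha(\eta').
$$

Then $y\to\inf H$ and $c\to\infty$. If $I\ne\mathbb R$, l'Hôpital's rule at the two ends of $H$ gives

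$$
\frac{c'}c=\frac{s_\alpha(\eta')}{s_\mu(\eta')}\cdot\frac{s_\mu(y)}{s_\alpha(y)}
\longrightarrow\frac{b-\alpha}{b-\mu}\cdot\frac{\mu-a}{\alpha-a}=e^{\lambda(\mu)-\lambda(\alpha)}. \tag{10}
$$

Here a fraction containing an infinite endpoint is read as $1$.

If $I=\mathbb R$, put $L(c)=|\{s_\alpha\le c\}|$. Then

$$
L'(c)=\frac1{\psi'(\eta)-\alpha}+\frac1{\alpha-\psi'(y)}\to0,
\qquad L(c)\le\eta'-y\le L(c').
$$

By (9), $0\le L(c')-L(c)=o(c'-c)=o(L(c'))$. Consequently,

$$
L(c')\sim L(c),\qquad c'-c\sim(\mu-\alpha)L(c)=o(c). \tag{11}
$$

Now take $\alpha<\gamma<\beta$ in $E$, and put $p=n(\gamma)-n(\alpha)$ and $q=n(\beta)-n(\alpha)$. By (5), $T_\gamma^{\,q}\xi_k=\xi_{k+2pq}=T_\beta^{\,p}\xi_k$ for large $k$. Applying (10) or (11) to each iterate and letting $k\to\infty$, we obtain

$$
q\big(\lambda(\gamma)-\lambda(\alpha)\big)=p\big(\lambda(\beta)-\lambda(\alpha)\big).
$$

Thus the points $(n(\mu),\lambda(\mu))$ are collinear. The slope is positive because both coordinates increase with $\mu$. ∎

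### C. Proof of the Main Theorem

Part 1) follows from Lemma 2. For part 2), we use three classical facts.

- **Zeros of exponential sums** [15, Part V, Problem 75]. For distinct real $y_i$, a nonzero sum $\sum_i p_i(x)e^{y_ix}$ with real polynomials of degrees less than $m_i$ has fewer than $\sum_i m_i$ real zeros.
- **Pringsheim's theorem** [16, Theorem IV.6]. If a power series has eventually nonnegative coefficients and radius of convergence $r\in(0,\infty)$, it is singular at $r$.
- **The Hardy–Littlewood theorem** [17, Section XIII.5]. If $c_k\ge0$ eventually and $\sum c_kz^k\sim C(1-z)^{-m}$ as $z\uparrow1$, with $C>0$ and $m$ a positive integer, then $\sum_{j<k}c_j\sim Ck^m/m!$.

*Proof of part 2).* Take $\mu_1<\dots<\mu_4$ in $E$ and put $n_j=n(\mu_j)$. After reflecting both families if necessary, either $a$ is finite (Case A) or $I=\mathbb R$ (Case B). Define $P_k$, $Q_k$ and $r_j$ as follows.

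| Case | $P_k$ | $Q_k$ | $r_j$ |
|---|---|---|---|
| A, $b<\infty$ | $\psi(\xi_k)-a\xi_k$ | $e^{\lambda_0}(\psi(\xi_k)-b\xi_k)$ | $e^{\kappa n_j}$ |
| A, $b=\infty$ | $\psi(\xi_k)-a\xi_k$ | $-e^{\lambda_0}\xi_k$ | $e^{\kappa n_j}$ |
| B | $\psi(\xi_k)-\lambda_0\xi_k$ | $-\kappa\xi_k$ | $n_j$ |

By Lemma 2, $P_k+r_jQ_k$ equals $s_{\mu_j}(\xi_k)$ times a positive factor independent of $k$. Hence (5) gives

$$
P_k+r_jQ_k=P_{2n_j-k}+r_jQ_{2n_j-k}\qquad(k\in\mathbb Z,\ 1\le j\le4). \tag{12}
$$

*Step 1: A linear recurrence.* Let $\mathsf S$ be the shift $(\mathsf SP)_k=P_{k+1}$. Let $B(t)$ be the $4\times4$ matrix with rows

$$
(1,\ r_j,\ t^{-2n_j},\ r_jt^{-2n_j}),
$$

and put $\Delta(t)=\det B(t)$. Equation (12) says that $B(\mathsf S)$ annihilates the column of sequences $(P_k,Q_k,-P_{-k},-Q_{-k})^{\mathsf T}$. Multiplication by the adjugate matrix gives $\Delta(\mathsf S)P=\Delta(\mathsf S)Q=0$.

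To locate the positive zeros of $\Delta$, consider

$$
G(y_1,\dots,y_4)=\frac{\det\big(e^{y_in_j}\big)}{\prod_{i<i'}(y_{i'}-y_i)}.
$$

Taking divided differences of the columns extends $G$ continuously to $\mathbb R^4$. These divided differences form a basis of the exponential sums with exponents $y_1,\dots,y_4$, counted with multiplicity. No nonzero such sum vanishes at all four $n_j$, so $G$ has no zero.

In Case A, substitution gives

$$
\Delta(e^\tau)=4\kappa^2\tau^2(4\tau^2-\kappa^2)\,G(0,\kappa,-2\tau,\kappa-2\tau).
$$

The positive zeros of $\Delta$ are therefore a double zero at $1$ and simple zeros at $\rho^{\pm1}$, where $\rho=e^{\kappa/2}$.

Dividing this identity by $\kappa^2$ and letting $\kappa\to0$ gives the determinant of Case B, namely $16\tau^4G(0,0,-2\tau,-2\tau)$. In that case the only positive zero is $t=1$, and it has order four.

In both cases $\Delta$ is a nonzero Laurent polynomial. Thus $P_k=\sum_t p_t(k)t^k$, where $t$ runs over the nonzero complex zeros of $\Delta$ and $p_t$ is a polynomial of degree less than the multiplicity of $t$. The same holds for $Q_k$.

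Let $\bar P$ and $\bar Q$ denote the polynomial parts, that is, the terms with $t=1$. Such representations are unique, so (12) shows that $\bar P+r_j\bar Q$ is symmetric about $n_j$ for each $j$.

*Step 2: Case A is impossible.* Here $\bar P$ and $\bar Q$ have degree at most one. By symmetry, each $\bar P+r_j\bar Q$ is constant. Hence $\bar P$ is constant.

Put $y_k=-P_{-k}$ and $m_k=s_{\mu_1}(\xi_{-k})$ for $k\ge0$. Since $a$ is finite, $\inf H=-\infty$, and so $\xi_{-k}\to-\infty$. The distribution has no atom at $a$. Dominated convergence therefore gives

$$
e^{-y_k}=\int_a^\infty e^{\xi_{-k}(x-a)}h(x)\,dx\longrightarrow0.
$$

Thus $y_k\to\infty$. Also $m_k\to\infty$, and $y_k=o(m_k)$ because $\psi'(\eta)\to a$ as $\eta\to-\infty$.

The generating functions $\hat y(z)=\sum y_kz^k$ and $\hat m(z)=\sum m_kz^k$ are rational. Their positive poles lie in $\{\rho^{-1},1,\rho\}$, and a pole at $\rho^{-1}$ is simple. By Pringsheim's theorem, both series converge for $|z|<\rho^{-1}$. As $z\uparrow\rho^{-1}$, we have $\hat m(z)=O((1-\rho z)^{-1})$, and hence $\hat y(z)=o((1-\rho z)^{-1})$. So $\hat y$ has no pole at $\rho^{-1}$.

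Pringsheim's theorem now shows that the series $\hat y$ converges for $|z|<1$. Its pole at $1$ is at most simple because $\bar P$ is constant. But $y_k\to\infty$ implies $(1-z)\hat y(z)\to\infty$ as $z\uparrow1$. This is a contradiction.

*Step 3: Growth in Case B.* Here $\bar P$ and $\bar Q$ have degree at most three. A symmetric polynomial cannot have degree three, so both cubic coefficients vanish. Write $\bar P=p_2k^2+p_1k+p_0$ and $\bar Q=q_2k^2+q_1k+q_0$. Symmetry about $n_j$ means

$$
p_1+n_jq_1=-2n_j(p_2+n_jq_2).
$$

This holds for four values $n_j$, so $q_2=0$ and $q_1=-2p_2$. The polynomial part of $\xi_{k+1}-\xi_k$ is therefore the constant $2p_2/\kappa$.

These increments are positive. Consider their generating functions in the two directions $k\to\pm\infty$. In each, the only possible positive pole is $1$. If $p_2=0$, there is no positive pole, and Pringsheim's theorem makes the increments summable in both directions. Then $H$ is bounded, contrary to Lemma 1.

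Hence $p_2\ne0$. Both series converge for $|z|<1$ and are asymptotic to $(2p_2/\kappa)(1-z)^{-1}$ as $z\uparrow1$, so $p_2>0$. The Hardy–Littlewood theorem gives $\xi_k\sim2p_2k/\kappa$ as $k\to\pm\infty$. In particular, $H=\mathbb R$.

The outward increments of $\psi(\xi_k)$ are eventually positive, and the polynomial part of $\psi(\xi_k)$ has leading term $p_2k^2$. The same argument gives $\psi(\xi_k)\sim p_2k^2$. Since $\psi$ is monotone near each end of $\mathbb R$, we conclude that $\psi(\eta)/\eta^2\to\kappa^2/(4p_2)$. ∎

*Proof of part 3).* By translation, take the progression to be $\delta\mathbb Z$. Let

$$
h(x)=e^{-x^2/2}\Big(2+\sin\frac{\pi x}{\delta}\Big),\qquad \tilde h(x)=h(-x).
$$

Both families have $H=I=\mathbb R$ and Schwartz densities. They differ because $\tilde h/h$ is bounded and nonconstant.

The density $f(x;\eta)$ is proportional to $e^{-(x-\eta)^2/2}(2+\sin(\pi x/\delta))$. Hence $F$ is invariant under translation by $2\delta$, and $g_N$ has period $2\delta$. By reflection, $\tilde g_N(\mu)=g_N(-\mu)$. Therefore $\tilde g_N(k\delta)=g_N(-k\delta)=g_N(k\delta)$ for all $k\in\mathbb Z$ and $N\ge1$. ∎

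## V. Identification from One or Two Values

### A. Sufficient Conditions

**Theorem 3.** Suppose that $H=\mathbb R$ and that, at one point $\mu\in I$,

$$
g_N(\mu)=\sqrt{\frac{N}{2\pi v(\mu)}}+O(N^{-k})\qquad\text{for every }k.
$$

Then $F$ is a normal family with known variance.

*Proof.* By an affine change of $x$ and a choice of $h$, assume that $\mu=\eta_\mu=0$ and $v(0)=Z(0)=1$. By (3), $\zeta(u)-\zeta(-u)=2u$. The inverse germ $u(z)$ of $\zeta$ thus satisfies $z-2u(z)=\zeta(-u(z))$. Near $0$, it follows that

$$
Z(z)=e^{u(z)^2/2}=Z\big(z-2u(z)\big). \tag{13}
$$

The function $Z$ is entire. Hence $u=\sqrt{2\log Z}$ continues along every path on which $Z\notin\{0,1\}$, and (13) persists.

*Step 1: Every zero of a continuation of $\psi$ is double.* Let such a branch vanish at $z_1$ to order $r$. Then $Z-1$ vanishes there to order $r$, and $|u|\asymp|z-z_1|^{r/2}$.

If $r=1$, then $|Z(z-2u)-1|\asymp|z-z_1|^{1/2}$, whereas $|Z(z)-1|\asymp|z-z_1|$. If $r\ge3$, then $u=o(|z-z_1|)$, and

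$$
Z(z-2u)-Z(z)=-2uZ'(z)(1+o(1))\ne0.
$$

Both cases contradict (13), so $r=2$.

*Step 2: $Z$ has no zeros.* Let $z_0$ be a zero of order $m$. Write $Z=\chi^m$ near $z_0$, with $\chi$ conformal. Fix a large constant $C$, and continue $u$ to a point so close to $z_0$ that $\operatorname{Re}u^2<-C$. After multiplying $\chi$ by a root of unity, the local inverse of $u$ is $z(u)=\chi^{-1}(e^{u^2/(2m)})$. By the identity theorem,

$$
Z\big(z(u)-2u\big)=e^{u^2/2}
$$

on one of the two components of $\{\operatorname{Re}u^2<-C\}$.

Suppose first that this is the lower component. For large $y>0$, Rouché's theorem gives a solution $u=(z_0-iy)/2+O(e^{-cy^2})$ of $z(u)-2u=iy$, with some $c>0$. Hence

$$
Z(iy)=(1+o(1))\exp\frac{(z_0-iy)^2}{8}\qquad(y\to+\infty). \tag{14}
$$

For the upper component, the same formula holds as $y\to-\infty$. Complex conjugation then gives (14) with $\bar z_0$ in place of $z_0$.

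Formula (14) cannot hold for two different complex numbers $z_0$. So the zeros of $Z$ form a single conjugate pair, and both have order $m$.

Write $Z=Y^m$, where $Y$ is entire, has two simple zeros, and satisfies $Y(0)=1$. By winding around $z_0$, the continuations of $\psi/m$ attain every determination of $\log Y$. Step 1 then shows that every zero of $Y-1$ is double. Thus $Y=1+\Phi^2$ with $\Phi$ entire.

The function $\Phi$ takes the values $\pm i$ only finitely often, so it is a polynomial by Picard's great theorem. Then $Z$ is a nonconstant polynomial, which contradicts $|Z(iy)|\le1$.

*Step 3: Conclusion.* Now $\psi$ is entire and has only double zeros, so $u$ is entire. The map $z\mapsto z-2u(z)$ is an involution near $0$, and hence everywhere. An entire bijection is affine. Therefore $u(z)=z$ and $\psi(z)=z^2/2$. ∎

**Theorem 4.** Any two points of $I$ determine $F$ in each of the following cases.
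1. $H$ is bounded.
2. $H$ has a finite endpoint $\eta_*$ with $\liminf_{H\ni\eta\to\eta_*}|\eta-\eta_*|\,\psi(\eta)=0$.
3. $F$ is a normal family with known variance.

*Proof.* Suppose that $\tilde F\ne F$ agrees with $F$ at $\alpha<\beta$. Case 1) contradicts Lemma 1.

In case 2), we may assume by reflection that $\eta_*=\sup H$. Put $q=n(\beta)-n(\alpha)$. By (10) or (11), for large $k$,

$$
0<s_\alpha(\xi_{k+2})\le s_\alpha(\xi_{k+2q})\le Cs_\alpha(\xi_k).
$$

For every $\eta\in[\xi_k,\xi_{k+1}]$, inequality (8) now gives $|A_{k+1}|\le C(\eta_*-\eta)s_\alpha(\eta)$. Hence $\inf_k|A_k|=0$, which contradicts Lemma 1.

In case 3), Lemma 1 gives $\tilde H=\mathbb R$. By Theorem 3, $\tilde F$ is normal. By (3), it has the same variance as $F$, so $\tilde F=F$. ∎

### B. Examples

*1) The Families Tabulated in [2]:* In terms of their sufficient statistics, these families fall into the three types in Table I. Each is determined by any two points.

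**Table I. Families determined by any two points**

| Model | $Z(\eta)$, up to a constant | $H$ | Case of Theorem 4 |
|---|---|---|---|
| Normal with known variance $v$ | $e^{v\eta^2/2}$ | $\mathbb R$ | 3) |
| Normal or Laplace with known mean; gamma or Weibull with known shape | $(-\eta)^{-m}$ | $(-\infty,0)$ | 2) |
| Gamma with known scale $\theta$ | $\Gamma(\eta+1)\theta^{\eta+1}$ | $(-1,\infty)$ | 2) |

One point $\mu$ does not suffice for the last two types. The image of the family under $x\mapsto2\mu-x$ has the same $g_N(\mu)$, and it is a different family because its natural parameter space is a half-line pointing the other way. The next example deals with the first type.

*2) A Regular Family with No Correction Terms at One Value:* Let $\psi(\eta)=(\eta^2+\eta^{-2})/8$ on $H=(-\infty,0)$. This is the isotonic potential appearing in [13]. It is the log-partition function of the convolution of a centered normal density of variance $1/4$ with the positive measure $\sum_{j\ge0}\nu^{*j}/j!$, where $\nu(dx)=\frac x8\mathbf 1_{x>0}\,dx$. The normal factor ensures the integrability required in Assumption 1.

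At $\mu=0$, we have $\eta_\mu=-1$ and $\zeta(u)=1+u-\sqrt{1+u^2}$. The odd part of $\zeta$ is $u$. By (3), this family agrees at $0$ with the normal family of unit variance. So the condition $H=\mathbb R$ in Theorem 3 cannot be dropped.

*3) A Nonregular Family with Exact Equality at One Value:* We construct an infinitely divisible law, neither normal nor inverse Gaussian, with $g_N(0)=\sqrt{N/(2\pi)}$ for every $N$. It has completely monotone jumps, and we use the representation and the contour familiar for that class [18]. Let

$$
R(u)=u-3u^2+\frac{u^2}{1-u^2}.
$$

The numerator of $R'$ is the quintic $(1-6u)(1-u^2)^2+2u$. Its signs alternate at $-\infty,-1,0,\frac12,1,+\infty$, so all its roots are real and simple.

The inverse germ $u(z)$ of $R$ at $0$ therefore extends to the plane slit along $(-\infty,z_-]$ and $[z_+,\infty)$. Here $z_-<0<z_+$ are the values of $R$ at the critical points adjacent to $0$. On the closed upper half-plane, $u$ is continuous and $\operatorname{Im}u\ge0$. Put $\psi=u^2/2$.

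Since $\operatorname{Im}R(iy)=y$, we have $\operatorname{Re}u(t+i0)\neq0$ for real $t\ne0$. By continuity, it has the sign of $t$. Hence $t\operatorname{Im}\psi(t+i0)\ge0$.

Moreover, $u(R(iy))=iy$, so this branch tends to infinity with $z$. In the upper half-plane we obtain

$$
u=i\sqrt{z/3}+O(1),\qquad \psi=\frac{u-z}{6}+O(1).
$$

Cauchy's formula for $\psi(z)/z^2$ now gives, for $z_-<\operatorname{Re}z<z_+$,

$$
\psi(z)=\frac1\pi\int_{\mathbb R}\frac{z^2\operatorname{Im}\psi(t+i0)}{t^2(t-z)}\,dt=\int_{\mathbb R}(e^{zx}-1-zx)\,\nu(x)\,dx,
$$

where

$$
\nu(x)=\frac1\pi\int_{tx>0}e^{-tx}\,|\operatorname{Im}\psi(t+i0)|\,dt.
$$

This is the Lévy–Khintchine formula of a law with mean $0$ and variance $\psi''(0)=1$.

The asymptotic formula for $\psi$ also gives $\operatorname{Re}\psi(z)\le C-c|z|^{1/2}$ for $\operatorname{Re}z\ge0$, with $c>0$. So the law has a density, and we may move the contour in (2) to the curve $z=R(iy)$. This curve lies in $\operatorname{Re}z\ge0$ and meets the real axis only at $0$. Since $R'-1$ is odd,

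$$
g_N(0)=\frac N{2\pi}\int_{\mathbb R}e^{-Ny^2/2}R'(iy)\,dy=\sqrt{\frac N{2\pi}}.
$$

Finally, $\psi'=u/R'(u)$ diverges at both $z_-$ and $z_+$. The natural parameter space is therefore bounded, so the law is not an affine image of a normal or inverse Gaussian law.

## VI. Conclusion

The dependence of the parametric complexity on the sample size at one parameter value records one X-ray of the log-partition function. Four or more values identify every regular continuous one-parameter family exactly when they do not lie in an arithmetic progression. For families with mean space $\mathbb R$, this criterion holds for sets of every size. One case is left open: whether three values can fail when the statistic is bounded on at least one side and the ratio in Corollary 1 is rational.

## References

[1] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, no. 3, 1987.

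[2] A. Suzuki and K. Yamanishi, "Exact calculation of normalized maximum likelihood code length using Fourier analysis," in *Proc. IEEE Int. Symp. Inf. Theory*, 2018.

[3] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, pp. 40–47, 1996.

[4] C. N. Morris, "Natural exponential families with quadratic variance functions," *Ann. Statist.*, vol. 10, pp. 65–80, 1982.

[5] G. Letac and M. Mora, "Natural real exponential families with cubic variance functions," *Ann. Statist.*, vol. 18, pp. 1–37, 1990.

[6] J. G. Dowty, "Higher-order asymptotics for the parametric complexity," arXiv:1510.00112.

[7] M. J. Larsen, "Can one hear the shape of a random walk?" arXiv:2412.19762.

[8] P. Belmans, S. Galkin, and S. Mukhopadhyay, "Can one hear the shape of a lattice random walk?" arXiv:2610.08348.

[9] M. Kwaśnicki, "Random walks are determined by their trace on the positive half-line," arXiv:1902.08481.

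[10] R. J. Gardner and P. McMullen, "On Hammer's X-ray problem," *J. London Math. Soc. (2)*, vol. 21, pp. 171–175, 1980.

[11] H. E. Daniels, "Exact saddlepoint approximations," *Biometrika*, vol. 67, pp. 59–63, 1980.

[12] P. Blæsild and J. L. Jensen, "Saddlepoint formulas for reproductive exponential models," *Scand. J. Statist.*, vol. 12, pp. 193–202, 1985.

[13] O. A. Chalykh and A. P. Veselov, "A remark on rational isochronous potentials," *J. Nonlinear Math. Phys.*, vol. 12, suppl. 1, pp. 179–183, 2005.

[14] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[15] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.

[16] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge University Press, 2009.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

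[18] M. Kwaśnicki, "Fluctuation theory for Lévy processes with completely monotone jumps," *Electron. J. Probab.*, vol. 24, 2019.
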